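\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\poi}{poi}

\title{Closeness testing under label mismatch:\\ what mislabeled samples are worth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canonne and Wimmer showed that about $\log^2 n$ samples suffice to test whether a distribution $p$ on $n$ elements equals a reference $q$, if $q$ is known exactly and $p$ is promised to be a relabeling of it. We replace both assumptions by finite amounts of data. Our tester has $M$ samples from $q$ and $N$ samples from $p$ whose labels have been permuted in an unknown way. We show that the number of correctly labeled samples from $p$ needed to tell $p=q$ from $\tv(p,q)>\eps$ is
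\[
\Theta\Big(\min\Big\{\frac{1}{\eps^2}\Big(\sqrt n+\frac{n}{\sqrt M}\Big),\
\frac1{\eps^4}\Big(\frac nM+\frac{n}{N\log(2+N/n_*)}+\log n\Big)^2\Big\}\Big),
\]
where $n_*=n^{2/3}/\eps^{4/3}$. This holds for every $N$, every $M$ above a constant multiple of $n_*$, and every $\eps$ between $n^{-1/4+\gamma}$ (for fixed $\gamma>0$) and a small constant. In particular, $n/\log n$ reference samples and $n/\log^2 n$ mislabeled samples are, up to a constant factor, as good as an exact reference together with the promise.
\end{abstract}

\section{Introduction}

Suppose you inherit a large dataset whose codebook has been lost. Equal observations still carry equal codes, but nobody knows which code stands for what. You want to know whether the population behind it matches a second population, for which you have properly documented data. New observations with the right labels can be bought, at a high price. How many must you buy, and does the old dataset lower the bill?

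We formalize this as follows. There are two unknown distributions $p,q$ over $[n]$ and an unknown permutation $\pi$ of $[n]$. The tester receives, all independently, $M$ \emph{reference} samples from $q$, $N$ \emph{mislabeled} samples from $p\circ\pi$, and $m$ \emph{labeled} samples from $p$. Whatever $\pi$ is, it must, with probability at least $2/3$,
\begin{itemize}
\item accept if $p=q$;
\item reject if $\tv(p,q)>\eps$.
\end{itemize}
Let $m^*(M,N)$ be the least $m$ for which this is possible. We allow $M=\infty$, meaning that $q$ is known, and $N=\infty$, meaning that $p\circ\pi$ is known.

Two extreme cases have been studied. When $N=0$, this is closeness testing with unequal sample sizes, which takes $\Omega(\sqrt n)$ labeled samples however large $M$ is. When $M=N=\infty$, the tester can reject outright unless $p$ is a relabeling of $q$. What remains is the problem of Canonne and Wimmer~\cite{CW21}, which takes only $\Theta(\log^2n)$ samples for constant $\eps$.

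It is not clear that this exponential saving should survive with finite data. The tester of~\cite{CW21} groups elements by their probability under $q$, and learning $q$ takes $\Omega(n)$ samples. Moreover, the same paper shows that the saving disappears for tolerant testing, which speaks against substituting an estimate for $q$. We show that the saving does survive, well before $q$ can be learned, and we determine the trade-off between the three kinds of samples.

\subsection{Our results}

Throughout the paper, $\gamma\in(0,1/4)$ is fixed, $n$ is sufficiently large, and
\begin{equation}\label{eq:range}
n^{-1/4+\gamma}\le\eps\le\eps_0
\end{equation}
for a small absolute constant $\eps_0>0$. Other constants may depend on $\gamma$. We write
\[
n_*=\frac{n^{2/3}}{\eps^{4/3}},\qquad N^+=N\log\Big(2+\frac{N}{n_*}\Big).
\]
In this range, $n_*$ is the order of the sample complexity of ordinary closeness testing~\cite{CDVV14}.

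\begin{theorem}\label{thm:main}
There is a constant $C$ such that, under~\eqref{eq:range}, for all $Cn_*\le M\le\infty$ and $0\le N\le\infty$,
\[
m^*(M,N)=\Theta\Big(\min\Big\{\frac{1}{\eps^2}\Big(\sqrt n+\frac{n}{\sqrt M}\Big),\
\frac1{\eps^4}\Big(\frac nM+\frac{n}{N^+}+\log n\Big)^2\Big\}\Big).
\]
\end{theorem}

The first expression is the known cost of testing after discarding the mislabeled data. The second is achieved by a new tester, and the theorem says that one of these two strategies is always optimal up to constants. Note that the mislabeled samples enter through $N^+$, while the reference samples gain no logarithmic factor. We make no claim for smaller $M$ or $\eps$; for $\eps\le n^{-1/4}$ the second expression no longer improves on the first.

Each assumption of~\cite{CW21} can also be removed on its own. First we keep the promise, but know the reference only through samples.

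\begin{theorem}\label{thm:promise}
Assume~\eqref{eq:range} and $M\ge Cn_*$, and suppose that $p$ is promised to be a relabeling of an unknown $q$. Given $M$ samples from $q$, the number of samples from $p$ needed to test closeness is $\Theta\big((n/M+\log n)^2/\eps^4\big)$.
\end{theorem}

Thus order $n/\log n$ reference samples are necessary and sufficient to do as well as with a full description of $q$. Next we keep the exact reference, but drop the promise.

\begin{theorem}\label{thm:identity}
Assume~\eqref{eq:range}. Given $N$ mislabeled samples, the number of labeled samples needed to test identity to a known $q$ is, for the worst $q$,
\[
\Theta\Big(\min\Big\{\frac{\sqrt n}{\eps^2},\ \frac1{\eps^4}\Big(\frac{n}{N\log n}+\log n\Big)^2\Big\}\Big).
\]
\end{theorem}

There are three phases. Up to $N\asymp n^{3/4}/(\eps\log n)$, mislabeled data saves at most a constant factor. The cost then falls as $1/N^2$. From $N\asymp n/\log^2n$ on, the data is worth as much as the promise, although even estimating the entropy of $p$ takes order $n/\log n$ samples~\cite{VV11}.

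\medskip\noindent\textbf{Techniques.}
The Kullback--Leibler divergence is a cross-entropy, which is linear in $p$, minus an entropy, which ignores labels. Every separable Bregman divergence splits in this way. The linear part needs few labeled samples, and the other part can be estimated from mislabeled ones. We design a Bregman divergence that dominates $\tv^2$ and has an \emph{exactly unbiased} estimator of small variance. Its curvature is band-limited as a function of the square root of the probability, and this is what turns $N$ into $N^+$.

Each of the three terms in the second expression needs its own lower bound. The main one is for $n/N^+$. We perturb the lightest elements in the usual way, which the mislabeled sample would readily detect. We then cancel the effect on that sample using heavier elements, whose probabilities change by a factor too close to $1$ for the labeled sample to notice.

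\subsection{Previous work}

Closeness testing was introduced to computer science by Batu et al.~\cite{BFRSW00}, and its sample complexity was settled in~\cite{Val11,CDVV14}. Unequal sample sizes were treated in~\cite{AJOS14,BV15,DK16}, which give the case $N=0$ of Theorem~\ref{thm:main}. The closest work is~\cite{CW21}, whose bounds for $M=N=\infty$ are $O(\log^2n/\eps^4)$ and $\Omega(\log^2n/\eps^2)$. A different kind of labeling error, in which elements are merged, is studied in~\cite{FH23}.

Trade-offs of the shape $n^2/(M^2\eps^4)$ have appeared in two other problems. Andoni, Malkin, and Nosatzki~\cite{AMN19} obtain one for the communication between two parties who test closeness with $M$ samples each. Gerber and Polyanskiy~\cite{GP22} obtain one for deciding which of two large samples a small sample resembles. Both compare the two large samples element by element, so their algorithms need correct labels on both.

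Several of our ideas have precedents. Bouland et al.~\cite{BFNV19} observed that cross-entropy certifies closeness to a known distribution under an assumption on the entropy. The gain of a logarithmic factor for label-invariant quantities, and its duality with moment matching, come from~\cite{VV11,JVHW15,WY16}. Our lower bounds use the paired perturbation of~\cite{Pan08}, masking by heavy elements as in~\cite{Val11,DK16}, Poisson approximation of fingerprints as in~\cite{Val11}, and a finer version of the bucket construction of~\cite{CW21}.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:mis} gives the tester and the lower bound involving $N$. Section~\ref{sec:promise} gives the two lower bounds that hold even under the promise, and ends with the proofs of Theorems~\ref{thm:main}--\ref{thm:identity}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, $\tv(p,q)=\frac12\|p-q\|_1$, and $\lesssim,\gtrsim,\asymp$ hide constant factors. By~\eqref{eq:range}, both $\sqrt n/\eps^2$ and $\log^2n/\eps^4$ are $o(n_*)$, and $n_*=o(n)$. Also $n_*^3=n^2/\eps^4$.

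For a signed measure $\mu$ and a distribution $\nu$, let $\|\mu\|_\nu^2=\sum_z\mu(z)^2/\nu(z)$, so that $\chi^2(\mu\|\nu)=\|\mu-\nu\|_\nu^2$. By Pinsker's inequality, the squared total variation distance between two product distributions is at most the sum of the $\chi^2$-divergences of their factors. Writing $\poi(a,j)=e^{-a}a^j/j!$, we have
\begin{equation}\label{eq:poi}
\sum_{j\ge0}\frac{\poi(a,j)\poi(b,j)}{\poi(\beta,j)}=\exp\Big(\frac{(a-\beta)(b-\beta)}{\beta}\Big).
\end{equation}

The next fact is classical, and we include its short proof.

\begin{fact}\label{fact:unbiased}
Let $g$ be entire and real on the real line, let $S>0$, and put $\widehat g_S(j)=\sum_{r=0}^j\binom jr g^{(r)}(0)S^{-r}$. If $X\sim\Poi(Sx)$, then $\E\,\widehat g_S(X)=g(x)$, and
\[
\Var\widehat g_S(X)=\sum_{r\ge1}\Big(\frac xS\Big)^r\frac{g^{(r)}(x)^2}{r!}
\]
whenever this series converges.
\end{fact}
\begin{proof}
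The mean follows from $\E\binom Xr=(Sx)^r/r!$. For $x>0$, expand $\poi(Sy,\cdot)/\poi(Sx,\cdot)=\sum_r c_r(\cdot)(y-x)^r/r!$. By~\eqref{eq:poi}, the $c_r$ are orthogonal under $\Poi(Sx)$, with squared norms $r!(S/x)^r$. So $f=\sum_r g^{(r)}(x)(x/S)^rc_r/r!$ has the stated variance, and has mean $g(y)$ under $\Poi(Sy)$ for every $y\ge0$. A function is determined by its Poisson means, so $f=\widehat g_S$.
\end{proof}

We use two published results.

\begin{theorem}[\cite{DK16}; see also~\cite{BV15}]\label{thm:dk}
For any $M_0\ge1$, closeness can be tested with $M_0$ samples from $q$ and a further $O((\sqrt n+n/\sqrt{M_0})/\eps^2)$ samples from each of $p$ and $q$.
\end{theorem}

\begin{theorem}[Roos~\cite{Roo99}]\label{thm:roos}
Let $\xi_1,\dots,\xi_n$ be independent random vectors in $\{0,e_1,\dots,e_J\}\subset\mathbb Z^J$. Let $a_{ij}=\Pr[\xi_i=e_j]$ and $f_j=\sum_ia_{ij}>0$. Then the law of $\sum_i\xi_i$ is within total variation distance $O(\sum_{i,j}a_{ij}^2/f_j)$ of $\bigotimes_j\Poi(f_j)$, with an absolute implied constant.
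\end{theorem}

\noindent\textbf{The Poisson model.}
The \emph{fingerprint} of a vector of counts records, for each $j\ge1$, how many counts equal $j$. In lower bounds we take $\pi$ uniformly random, so that the mislabeled sample can be simulated from its fingerprint. In the \emph{Poisson model}, $p$ and $q$ are nonnegative vectors. One observes counts $\Poi(Mq(i))$, counts $\Poi(mp(i))$, and the fingerprint of counts $\Poi(Np(i))$, all independent. If $M=\infty$ one observes $q$, and if $N=\infty$ the multiset of entries of $p$.

If both vectors have mass at least $1/10$, the Poisson model with parameters $100M,100N,100m$ supplies $M,N,m$ samples from the normalized vectors, except with probability $0.01$. Our bounds are unaffected by such rescaling. It therefore suffices to give a yes-prior and a no-prior on $(p,q)$ such that:
\begin{itemize}
\item under each prior, with probability at least $0.99$, both masses are at least $1/10$ and the normalized vectors are equal (yes) or more than $\eps$ apart (no);
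\item the two laws of the observation in the Poisson model are within total variation distance $1/5$.
\end{itemize}
In all lower bounds $\eta=C_0\eps$, where $C_0\ge100$ is a large absolute constant. We take $\eps_0=1/C_0$, so that $\eta\le1$.

\section{Testing with mislabeled samples}\label{sec:mis}

\subsection{Upper bound}

\begin{theorem}\label{thm:ub}
If $M,N\ge Cn_*$ for a large enough constant $C$, then Algorithm~\ref{alg} tests closeness with $m=O\big((n/M+n/N^++\log n)^2/\eps^4\big)$ labeled samples.
\end{theorem}

\begin{proof}
We may assume $M,N\le n$. After dividing $M$ and $N$ by $4$, and up to a failure probability of $o(1)$, we may assume that we hold independent counts $X_i\sim\Poi(Mq(i))$ and $Y_i\sim\Poi(Np(\pi(i)))$, together with $M$ further samples from $q$.

We start from the Jackson kernel in the variable $\sqrt u$:
\[
\kappa(u)=\Big(\frac{\sin\sqrt u}{\sqrt u}\Big)^4,\qquad
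h(u)=\int_u^\infty\kappa(v)\,dv=\int_{\sqrt u}^\infty\frac{2\sin^4z}{z^3}\,dz .
\]
Both extend to entire functions of $u$. On $[0,\infty)$ we have $\kappa\ge0$ and $h(u)\asymp1/(1+u)$, and on $[0,1]$ we have $\kappa\ge\sin^41>1/2$. For a scale $t\ge1$, let $\psi_t(x)=h(tx)$ and $\Psi_t(x)=\int_0^x\psi_t$. For $x,y\ge0$ define
\begin{align}
b_t(y,x)&=(y-x)\psi_t(x)+\Psi_t(x)-\Psi_t(y)\notag\\
&=\int_x^y\big(h(tx)-h(tv)\big)\,dv=\int_x^y(y-v)\,t\kappa(tv)\,dv\ \ge\ 0,\label{eq:breg}
\end{align}
and let $D_t=\sum_ib_t(p(i),q(i))$.

Let $K$ be the largest power of two not exceeding $\min\{n,cM,cN^+\}$, for a small constant $c>0$ chosen below. We use the scales $t\in\{1,2,4,\dots,K\}$, with weights $w_t=1$ for $t<K$ and $w_K=n/K$. Set
\[
D=\sum_tw_tD_t,\qquad R=\sum_tw_t\le\frac nK+\log_2n .
\]

\begin{algorithm}[ht]
\caption{Closeness testing with mislabeled samples}\label{alg}
\begin{algorithmic}[1]
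\Require Reference counts $(X_i)$, mislabeled counts $(Y_i)$, sample access to $p$ and $q$
\State Draw $I_1,\dots,I_m$ from $p$ and $J_1,\dots,J_m$ from $q$, where $m=\Theta(R^2/\eps^4)$.
\State For each scale $t$, using the estimators of Fact~\ref{fact:unbiased}, compute
\[
\widehat D_t=\frac1m\sum_{k=1}^m\Big(\widehat\psi_{t,M}(X_{I_k})-\widehat\psi_{t,M}(X_{J_k})\Big)
+\sum_i\widehat\Psi_{t,M}(X_i)-\sum_i\widehat\Psi_{t,N}(Y_i).
\]
\State Accept if $\widehat D=\sum_tw_t\widehat D_t\le\eps^2/12$, and reject otherwise.
\end{algorithmic}
\end{algorithm}

The last sum in $\widehat D_t$ has mean $\sum_i\Psi_t(p(i))$ whatever $\pi$ is. Hence $\E\widehat D_t=D_t$. Clearly $D=0$ when $p=q$.

\begin{claim}\label{cl:signal}
$D\ge\tv(p,q)^2/6$.
\end{claim}
\begin{proof}
For $v\in[0,1]$ we have $\sum_tw_t\,t\kappa(tv)\ge\frac1{4(v+1/n)}$. Indeed, if $v\le1/K$, the scale $K$ contributes at least $n/2$. Otherwise the largest scale $t\le1/v$ contributes at least $1/(4v)$. By~\eqref{eq:breg} and Cauchy--Schwarz,
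\[
D\ge\frac18\sum_i\frac{(p(i)-q(i))^2}{p(i)+q(i)+1/n}\ge\frac{\|p-q\|_1^2}{24}.\qedhere
\]
\end{proof}

To bound the variance we need the derivatives of $h$.

\begin{claim}\label{cl:deriv}
There is an absolute constant $C_1$ such that $h^{(r)}(u)^2\le C_1^r(1+u)^{-r-3}$ for all $r\ge1$ and $u\ge0$.
\end{claim}
\begin{proof}
For complex $w=z^2$ with $\operatorname{Re}z\ge0$, we have $|\kappa(w)|\le4e^{4|\operatorname{Im}z|}/(1+|w|)^2$. Consider the circle $|w-u|=r\sqrt{1+u}$. On it,
\[
|z-\sqrt u|\,|z+\sqrt u|=r\sqrt{1+u}\qquad\text{and}\qquad|z+\sqrt u|\ge\max\{\sqrt u,|z-\sqrt u|\}.
\]
Treating $u\ge1$ and $u<1$ separately gives $|z-\sqrt u|\le2r$. Hence $|\operatorname{Im}z|\le2r$ and $1+u\le9r^2(1+|w|)$. Cauchy's estimate now gives
\[
|h^{(r)}(u)|=|\kappa^{(r-1)}(u)|\le\frac{(r-1)!}{(r\sqrt{1+u})^{r-1}}\cdot\frac{324\,r^4e^{8r}}{(1+u)^2}
\le\frac{324\,r^4e^{8r}}{(1+u)^{(r+3)/2}}.\qedhere
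\]
\end{proof}

Let $X\sim\Poi(Sx)$ and $u=tx$. By Fact~\ref{fact:unbiased} and Claim~\ref{cl:deriv},
\begin{align}
\Var\widehat\psi_{t,S}(X)&=\sum_{r\ge1}\Big(\frac{ut}S\Big)^r\frac{h^{(r)}(u)^2}{r!}\le\frac{e^{C_1t/S}-1}{(1+u)^3},\label{eq:var1}\\
\Var\widehat\Psi_{t,S}(X)&=\frac xS\sum_{r\ge0}\Big(\frac{ut}S\Big)^r\frac{h^{(r)}(u)^2}{(r+1)!}\lesssim\frac xS\,e^{C_1t/S}.\label{eq:var2}
\end{align}

\begin{claim}\label{cl:var}
If $c\le1/C_1$ and $m\le n_*$, then $\Var\widehat D_t\lesssim1/m+cD_t^2$ at every scale, with an absolute implied constant.
\end{claim}
\begin{proof}
It suffices to bound the variance of each of the three terms of $\widehat D_t$. By~\eqref{eq:var2}, the second has variance $O(1/M)$. Since $t\le cN^+$, we have $e^{C_1t/N}\le2+N/n_*$, so the third has variance $O(1/n_*)$. Both are $O(1/m)$.

For the first term, condition on $(X_i)$. By~\eqref{eq:var1}, $\E\,\widehat\psi_{t,M}(X_i)^2=O(1)$ for all $i$, so the expected conditional variance is $O(1/m)$. The conditional mean is $\sum_i(p(i)-q(i))\widehat\psi_{t,M}(X_i)$. By independence and~\eqref{eq:var1}, its variance is at most a constant times
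\begin{equation}\label{eq:cond}
\frac tM\sum_i\frac{(p(i)-q(i))^2}{(1+tq(i))^3}.
\end{equation}
We claim that, for all $x,y\ge0$ and with $u=tx$,
\[
\frac{(y-x)^2}{(1+u)^3}\lesssim\frac{x+y}t+b_t(y,x)^2 .
\]
Fix an absolute constant $B\ge1$ such that $h(B(1+u))\le h(u)/2$ for all $u\ge0$. If $ty\le2B(1+u)$, then $|y-x|\le2B(1+u)/t$, and the first term on the right suffices. Otherwise $y/2\ge x$. Restricting the first integral in~\eqref{eq:breg} to $[y/2,y]$ then gives $b_t(y,x)\ge yh(u)/4\gtrsim|y-x|/(1+u)$, and the second term suffices.

Since $b_t\ge0$, we have $\sum_ib_t(p(i),q(i))^2\le D_t^2$. So~\eqref{eq:cond} is $O(1/M+(t/M)D_t^2)$, and $t/M\le c$.
\end{proof}

By the triangle inequality, the standard deviation of $\widehat D$ is $O(R/\sqrt m+\sqrt c\,D)$. Choose $c$ small and $m$ a large constant multiple of $R^2/\eps^4$, so that this is at most $(\eps^2+D)/100$. The condition $m\le n_*$ holds once $C$ is large, because $K\ge cCn_*/2$ and so
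\[
\frac{R^2}{\eps^4}\lesssim\frac{n_*^3}{K^2}+\frac{\log^2n}{\eps^4}\le\frac{4n_*}{(cC)^2}+o(n_*).
\]
In particular $m\le M$, so the samples $J_k$ are available.

If $p=q$, then $\widehat D$ has mean $0$ and standard deviation at most $\eps^2/100$. If $\tv(p,q)>\eps$, then by Claim~\ref{cl:signal} it has mean $D>\eps^2/6$ and standard deviation at most $7D/100$. In both cases Chebyshev's inequality bounds the error probability by $0.02$.
\end{proof}

\subsection{Lower bound}

We now show that the dependence on $N$ is optimal, including the logarithm.

\begin{theorem}\label{thm:lbN}
There is a constant $c_0>0$ such that, if $N\ge n_*$ and $N^+\le c_0\min\{M,n\}$, then
\[
m^*(M,N)\gtrsim\min\Big\{\frac{n}{\eps^2\sqrt{\min\{M,n\}}},\ \frac{n^2}{\eps^4(N^+)^2}\Big\}.
\]
\end{theorem}

\begin{proof}
We work in the Poisson model. Let $T=AN$, where $A$ is a large absolute constant, and let $J=\lfloor\log T\rfloor$. The \emph{padding} consists, for each $1\le j\le J$, of $\lfloor Te^{-j}\rfloor$ elements of mass $j/T$. Call a nonnegative vector $x$ \emph{admissible} if it contains the padding and $\sum_ix_ie^{Tx_i/2}\le10$. Write $\mu_k(x)=\sum_i(Tx_i)^k$. We first give a condition under which mislabeled samples cannot tell two vectors apart.

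\begin{claim}\label{cl:finger}
Let $x,x'$ be admissible, with $|\mu_k(x)-\mu_k(x')|\le\sqrt T\,16^kk!$ for all $k\ge1$. If $A$ is large enough, the fingerprints of $(\Poi(Nx_i))_i$ and $(\Poi(Nx_i'))_i$ are within total variation distance $0.01$.
\end{claim}
\begin{proof}
Admissibility gives $\mu_k(x)\le5T\,2^kk!$. Some count exceeds $J$ with probability at most
\[
\frac{\mu_{J+1}(x)}{A^{J+1}(J+1)!}\le5T(2/A)^{J+1}=o(1),
\]
and likewise for $x'$. So we need only compare the first $J$ entries of the fingerprints. Let $f_j=\sum_i\poi(Nx_i,j)$, and define $f'_j$ likewise. For $1\le j\le J$, the padding alone gives
\[
f_j,f_j'\ge\tfrac12Te^{-j}\poi(j/A,j)\ge\tfrac12T(8A)^{-j}.
\]
On the other hand,
\[
\sum_i\poi(Nx_i,j)^2\le\frac{\mu_{2j}(x)}{A^{2j}j!^2}\le5T(16/A^2)^j .
\]
By Theorem~\ref{thm:roos}, the first $J$ entries of the fingerprint for $x$ are within $O(\sum_j(128/A)^j)=O(1/A)$ of $\bigotimes_j\Poi(f_j)$. The same holds for $x'$. Expanding the exponential in $\poi$,
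\[
|f_j-f_j'|\le\sum_{k\ge j}\binom kj\frac{|\mu_k(x)-\mu_k(x')|}{k!\,A^k}\le2\sqrt T\,(32/A)^j .
\]
The Kullback--Leibler divergence between the two Poisson products is therefore at most $\sum_j(f_j-f'_j)^2/f_j\le8\sum_j(8192/A)^j=O(1/A)$.
\end{proof}

Fix $A$ accordingly, and set
\[
\lambda=\frac Tn,\qquad\ell=\lceil C_3\log(2+N/n_*)\rceil,\qquad\delta=C_2\,\eta^2\lambda\ell .
\]
Here $C_2\ge1$ is the absolute constant required by Claim~\ref{cl:counter} below. Since $\delta\sqrt T=C_2C_0^2A^{3/2}\ell\,(N/n_*)^{3/2}$, we can choose $C_3$ so that
\begin{equation}\label{eq:ell}
\delta\sqrt T\le2^\ell .
\end{equation}
Note that $T\ell\asymp N^+$ and $\ell=O(\log n)$. Finally we take $c_0$ small enough that $\lambda\ell\le1/50$, $\delta\le1$ and $T\le M/400$.

Besides the padding, which is the same in $p$ and $q$, the instance has two parts.

\medskip\noindent\emph{The pairs.}
Form $\lfloor n/4\rfloor$ pairs of elements. Each pair is independently \emph{heavy} with probability $\theta$ and \emph{light} otherwise, where $\theta=M/n$ if $M\le n/2$ and $\theta=0$ if $M>n/2$. On a heavy pair, $p=q=(1/M,1/M)$. On a light pair, $q=(1/n,1/n)$. There $p=q$ in the yes case, and $p=((1\pm\eta)/n,(1\mp\eta)/n)$ with an independent random sign in the no case.

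Let $H$ be the number of heavy pairs and $\bar H=\lfloor\E H\rfloor$. By Chebyshev's inequality, $|H-\bar H|\le10\sqrt{\theta n}$ with probability at least $0.99$. Call such an $H$ \emph{typical}. When $H=\bar H$, the perturbation of the light pairs changes $\sum_iF(Tp(i))$, for any function $F$, by
\[
\Lambda(F)=(\lfloor n/4\rfloor-\bar H)\big(F(\lambda+\lambda\eta)+F(\lambda-\lambda\eta)-2F(\lambda)\big).
\]
For smooth $F$ this satisfies
\begin{equation}\label{eq:Lambda}
|\Lambda(F)|\le T\lambda\eta^2\max_{[0,2\lambda]}|F''| .
\end{equation}

\noindent\emph{The counterweights.}
The next claim cancels $\Lambda$ on polynomials of low degree, using only rescalings by $1+\delta$.

\begin{claim}\label{cl:counter}
If $C_2$ is large enough, there are $s_0,\dots,s_\ell\ge1/(20\ell)$ and reals $\nu_0,\dots,\nu_\ell$ with $\sum_i|\nu_i|e^{s_i}\le1$ such that, for every polynomial $F$ of degree at most $\ell$ with $F(0)=0$,
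\[
\Lambda(F)+\sum_{i=0}^\ell\frac{T\nu_i}{s_i}\big(F((1+\delta)s_i)-F(s_i)\big)=0 .
\]
\end{claim}
\begin{proof}
For a polynomial $P$ of degree at most $\ell$, let $\|P\|=\sup_{s\ge0}|P(s)|e^{-s}$. We use an inequality of the type proved by Szeg\H{o}~\cite{Sze64}:
\begin{equation}\label{eq:markov}
\|P'\|\le9\ell\|P\| .
\end{equation}
To check it, fix $s\ge0$ and let $Q(v)=P(s+v)(1-v/\ell)^\ell$. Then $\deg Q\le2\ell$, and $|Q|\le e^s\|P\|$ on $[0,\ell]$. Markov's inequality for polynomials gives $|P'(s)-P(s)|=|Q'(0)|\le8\ell e^s\|P\|$, which proves~\eqref{eq:markov}. Consequently $P(s)e^{-s}$ is $10\ell\|P\|$-Lipschitz, and so
\[
\|P\|\le2\|P\|_*,\qquad\text{where}\quad\|P\|_*=\sup_{s\ge1/(20\ell)}|P(s)|e^{-s}.
\]

To each $F$ associate $P(s)=\big(F((1+\delta)s)-F(s)\big)/(\delta s)$. This is a linear bijection onto the polynomials of degree less than $\ell$. With $G(s)=sP(s)$ and $\rho=1/(1+\delta)$, telescoping gives $F(s)=\delta\sum_{k\ge1}G(\rho^ks)$. Since $\delta\sum_{k\ge1}\rho^{2k}\le1/2$,
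\[
\max_{[0,2\lambda]}|F''|\le\frac12\max_{[0,2\lambda]}|G''|\le\max_{[0,2\lambda]}\big(|P'|+\lambda|P''|\big)\lesssim\ell\|P\|_* ,
\]
where the last step uses~\eqref{eq:markov} and $\lambda\ell\le1$. By~\eqref{eq:Lambda}, $|\Lambda(F)|\le\delta T\|P\|_*$ for a large enough absolute $C_2$.

Consider the functionals $P\mapsto\pm e^{-s}P(s)$ for $s\ge1/(20\ell)$, together with $0$. They form a compact set in a space of dimension $\ell$, with support function $\|\cdot\|_*$. By the separation theorem, $P\mapsto-\Lambda(F)/(\delta T)$ lies in their convex hull. By Carath\'eodory's theorem it equals $\sum_{i=0}^\ell\nu_iP(s_i)$ with $\sum_i|\nu_i|e^{s_i}\le1$. This is the required identity.
\end{proof}

Let $k_i=T|\nu_i|/s_i$. For each $i$ we add $\lfloor k_i\rfloor$ \emph{counterweight} elements. If $\nu_i>0$, they have mass $s_i/T$ under $q$, and mass $(1+\delta)s_i/T$ under $p$ in the no case. If $\nu_i<0$, these two values are exchanged. In the yes case $p=q$ on them. There are at most $20\ell T$ counterweights and $T$ padding elements, so everything fits in $[n]$. Unused elements have mass zero.

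Let $H$ be typical. For $x=p$ or $x=q$, the pairs, counterweights and padding contribute at most $3$, $2$ and $4$ to $\sum_ix_ie^{Tx_i/2}$. So both vectors are admissible, and have mass at most $10$. There are at least $n/9$ light pairs, so both have mass at least $1/10$. In the no case, the normalized $p$ has a gap of at least $\eta/(5n)$ within each light pair, while $q$ has none. The normalized vectors are thus at distance at least $\eta/90>\eps$.

\medskip\noindent\emph{The mislabeled sample.}
Let $x^\circ$ be the vector $q$ for $H=\bar H$; its multiset of entries is deterministic. For typical $H$, in either case, $|\mu_k(p)-\mu_k(x^\circ)|$ is at most the sum of three terms.
\begin{itemize}
\item \emph{Fluctuation of $H$.} This occurs only when $M\le n/2$. Changing the type of one pair changes $\mu_k$ by at most $2T/M$, for a total of at most $20T/\sqrt M\le\sqrt T$.
\item \emph{The perturbation, for $H=\bar H$ and unrounded $k_i$.} By Claim~\ref{cl:counter} this vanishes for $k\le\ell$. For $k>\ell$, by~\eqref{eq:Lambda} and~\eqref{eq:ell}, it is at most
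\[
\delta Tk^2+\delta\,2^kT\sum_i|\nu_i|s_i^{k-1}\le\delta T\,4^kk!\le\sqrt T\,8^kk! .
\]
\item \emph{Rounding.} We have $k_i-\lfloor k_i\rfloor\le k_i^{1/4}\le(20\ell T)^{1/4}e^{-s_i/4}$. So rounding contributes at most
\[
\sum_i(20\ell T)^{1/4}e^{-s_i/4}(2s_i)^k\le(\ell+1)(20\ell T)^{1/4}\,8^kk!\le\tfrac12\sqrt T\,8^kk! .
\]
\end{itemize}
The sum is at most $\sqrt T\,16^kk!$. By Claim~\ref{cl:finger}, given any $(p,q)$ with typical $H$, the law of the fingerprint is within $0.01$ of the law for $x^\circ$. Under each prior we may thus replace the fingerprint by an independent draw from that fixed law, at a cost of $0.02$ in total variation.

\medskip\noindent\emph{The other two samples.}
For a small constant $c$, let
\[
m=c\min\Big\{\frac{n}{\eta^2\sqrt{\min\{M,n\}}},\ \frac1{\delta^2}\Big\}.
\]
This has the order claimed in the theorem, and $m\le n_*\le M$. The counts on the padding, the counterweights and the individual pairs are independent. On the padding they have the same law in both cases. On the counterweights only the labeled counts differ, with Kullback--Leibler divergence at most $m\delta^2\sum_i|\nu_i|\le c$.

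Let $\alpha=m/n$, and let $P_0,P_1$ be the laws of the labeled counts on a light pair in the yes and no cases. Let $P^\beta=\Poi(\beta)^{\otimes2}$. For $\alpha\le\beta\le1$, identity~\eqref{eq:poi} gives
\[
\|P_1-P_0\|^2_{P^\beta}=e^{2(\beta-\alpha)^2/\beta}\big(\cosh(2\alpha^2\eta^2/\beta)-1\big)\lesssim\frac{\alpha^4\eta^4}{\beta^2}.
\]
If $M>n/2$, then $q$ is deterministic. Taking $\beta=\alpha$, the $\chi^2$-divergences of the pairs sum to $O(m^2\eta^4/n)=O(c^2)$.

If $M\le n/2$, take $\beta=m/M$, $Q=\Poi(M/n)^{\otimes2}$ and $Q'=\Poi(1)^{\otimes2}$. The reference and labeled counts on a pair have law $(1-\theta)Q\otimes P_b+\theta Q'\otimes P^\beta$, with $b=0$ or $b=1$. The $\chi^2$-divergence between these two laws is at most
\[
\frac1\theta\,\|Q\|_{Q'}^2\,\|P_1-P_0\|_{P^\beta}^2\lesssim\frac{m^2M\eta^4}{n^3},
\]
since $\|Q\|^2_{Q'}\le e^2$ by~\eqref{eq:poi}. The sum over the pairs is again $O(c^2)$.

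Altogether the two laws of the observation are within $0.04+O(\sqrt c)\le1/5$.
\end{proof}

\section{Testing under promise of permutation}\label{sec:promise}

In this section $p$ is promised to be a relabeling of $q$. The lower bounds apply in particular to the problem without the promise.

\subsection{Upper bound}

\begin{theorem}\label{thm:ubpromise}
Under the promise, if $M\ge Cn_*$ for a large enough constant $C$, then $M$ samples from $q$ and $O((n/M+\log n)^2/\eps^4)$ samples from $p$ suffice.
\end{theorem}
\begin{proof}
A sample from $q$ is a sample from $p\circ\pi$ for some $\pi$. Use half of the reference samples as mislabeled samples, and apply Theorem~\ref{thm:ub}.
\end{proof}

\subsection{Lower bounds}

We begin with the logarithmic term. As in~\cite{CW21}, mass is passed along a chain of buckets, so that only the two end buckets change weight. We let consecutive probabilities differ by a factor of $1+\Theta(\eps)$ in place of $2$.

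\begin{theorem}\label{thm:lblog}
Even under the promise and with $M=N=\infty$, testing requires $\Omega(\log^2n/\eps^4)$ labeled samples.
\end{theorem}
\begin{proof}
Let $L=\lfloor\gamma\log n/\eta\rfloor$ and $a_0=\lceil n^{1-2\gamma}/L\rceil$. For $j\ge0$ put
\[
a_j=\lceil a_0(1+\eta)^j\rceil,\qquad v_j=\sum_{k\ge j}\frac1{a_k}\asymp\frac1{\eta a_j}.
\]
Take disjoint buckets $B_0,\dots,B_L$ with $|B_0|=La_0$, $|B_L|=La_{L-1}$, and $|B_j|=a_{j-1}+a_j$ otherwise. They use $O(n^{1-\gamma})$ elements. Let $q=v_j/Z$ on $B_j$ and $q=0$ elsewhere, where $Z=\sum_j|B_j|v_j\asymp L/\eta$. Both end buckets have mass $\Omega(1)$.

To obtain $p$, for each $0\le j<L$ exchange the probabilities of $a_j$ elements of $B_j$ with those of $a_j$ elements of $B_{j+1}$, using no element twice. Then shuffle each bucket uniformly and independently. The result is a relabeling of $q$. Since $a_j(v_j-v_{j+1})=1$, we have $\tv(p,q)=L/Z\asymp\eta$, which exceeds $\eps$ for large $C_0$.

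For the same reason, each inner bucket keeps its mass and each end bucket changes by $1/Z$. So $\bar p=\E p$ satisfies $\chi^2(\bar p\|q)\lesssim\eta^2/L^2$. For $m=\lfloor cL^2/\eta^2\rfloor\asymp\log^2n/\eps^4$, with $c$ a small constant, we get $\tv(\bar p^{\otimes m},q^{\otimes m})=O(\sqrt c)$.

It remains to compare $\E p^{\otimes m}$ with $\bar p^{\otimes m}$. If $p'$ is an independent copy of $p$, then
\[
1+\chi^2\big(\E p^{\otimes m}\,\big\|\,\bar p^{\otimes m}\big)=\E(1+W)^m\le\E e^{mW},\qquad
W=\sum_i\frac{(p(i)-\bar p(i))(p'(i)-\bar p(i))}{\bar p(i)}\ge-1,
\]
where the sum runs over the buckets. On $B_j$, the vector $p$ takes two values that differ by $O(\eta v_j/Z)$, and $\bar p\asymp v_j/Z$. Let $S,S'\subset B_j$ be the sets on which $p,p'$ take the larger value. The contribution of $B_j$ to $W$ is a fixed coefficient of size $O(\eta^2v_j/Z)$ times $|S\cap S'|-\E|S\cap S'|$. Hoeffding's bound for sampling without replacement~\cite{Hoe63} gives $\E e^{\tau(|S\cap S'|-\E|S\cap S'|)}\le e^{\tau^2|B_j|/8}$ for all real $\tau$. The buckets are independent, so
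\[
\log\E e^{mW}\lesssim m^2\eta^4\|q\|_2^2\le L^4\max_iq(i)\lesssim n^{1-4\gamma}\log^4n\cdot n^{2\gamma-1}=o(1).
\]
Hence $\tv(\E p^{\otimes m},q^{\otimes m})<1/3$, and $m$ samples do not suffice.
\end{proof}

The last bound shows that, unlike the mislabeled samples, the reference samples gain no logarithmic factor.

\begin{theorem}\label{thm:lbM}
Let $M\ge n_*$. Even under the promise and with $N=\infty$, testing requires $\Omega(n^2/(M^2\eps^4))$ labeled samples.
\end{theorem}
\begin{proof}
We work in the Poisson model. By Theorem~\ref{thm:lblog} we may assume $M\le n/2$. Let $m=cn^2/(M^2\eta^4)\le M$, for a small constant $c$.

Form $\lfloor n/4\rfloor$ pairs, each independently heavy with probability $\theta=M/n$. On a heavy pair, $p=q=(1/M,1/M)$. On a light pair, $q$ is $(\eta/n,0)$ or $(0,\eta/n)$ at random. There $p$ equals $q$ in the yes case, and is the other option in the no case. So $p$ is always a relabeling of $q$. With probability $1-o(1)$ the total mass lies in $[1/3,1]$, and in the no case the normalized distance is at least $\eta/10>\eps$.

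The number $H$ of heavy pairs determines the multiset of entries of $p$. So it suffices to show that the reference and labeled counts, together with $H$, have nearly the same law in both cases. Call a pair \emph{shared} if it receives both a reference sample and a labeled sample, and let $V$ be the number of shared light pairs.

\begin{claim}\label{cl:shared}
The laws of $(\text{counts},H+V)$ in the two cases are within distance $O(\sqrt c)$.
\end{claim}
\begin{proof}
Reveal all counts, and the type of every pair that is not shared. This determines $H+V$, and the observations of different pairs are independent. Let $Q_\pm$ and $P_\pm$ be the laws of the reference and labeled counts on a light pair, for its two orientations. Let $Q',P'$ be those laws on a heavy pair.

On a light pair, the yes and no laws differ by $\frac12(Q_+-Q_-)\otimes(P_+-P_-)$, which vanishes on outcomes that are not shared. On shared outcomes, the law of the observation is at least $\theta Q'\otimes P'$. So the $\chi^2$-divergence for one pair is at most
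\[
\theta^{-1}\,\|Q_+-Q_-\|_{Q'}^2\,\|P_+-P_-\|_{P'}^2 .
\]
By~\eqref{eq:poi}, each squared norm has the form $2e^{2\beta-2\alpha}(e^{\alpha^2/\beta}-1)\lesssim\alpha^2/\beta$. Here $(\alpha,\beta)=(M\eta/n,1)$ for the first, and $(\alpha,\beta)=(m\eta/n,m/M)$ for the second. The sum over the pairs is $O(mM^2\eta^4/n^2)=O(c)$.
\end{proof}

Finally we replace $H+V$ by $H$. In either case, $\E V\le mM\eta^2/n=\sqrt{cm}\le\sqrt{cM}$. Condition on all counts, and on the types of all pairs that received a sample. This fixes $V$. It also fixes the number $U$ of pairs with no sample, which is $\Omega(n)$ with probability $1-o(1)$. These $U$ pairs are independently heavy with a common probability $\theta'\in[e^{-4}\theta,\theta]$.

So, conditionally, $H$ is a constant plus a binomial variable of variance $\Omega(M)$. A binomial law is unimodal, so a shift by one moves it in total variation by its largest atom, here $O(1/\sqrt M)$. Hence in either case the laws of $(\text{counts},H)$ and $(\text{counts},H+V)$ are within $O(\E V/\sqrt M)+o(1)=O(\sqrt c)+o(1)$. With Claim~\ref{cl:shared}, this proves the theorem.
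\end{proof}

\subsubsection*{Putting the bounds together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m_1$ and $m_2$ be the two expressions in the minimum. Then $m_1\asymp n/(\eps^2\sqrt{\min\{M,n\}})$ and $m_1\lesssim n_*$. If $N=O(n_*)$, then $m_2\gtrsim n_*$, so the minimum is of order $m_1$.

Theorem~\ref{thm:dk} with $M_0=\lfloor\min\{M,n\}/2\rfloor$ gives $m^*\lesssim m_1$. Theorem~\ref{thm:ub} gives $m^*\lesssim m_2$ when $N\ge Cn_*$. This proves the upper bound.

For the lower bound we may increase $N$ so that $N\ge n_*$. Theorems~\ref{thm:lblog} and~\ref{thm:lbM} give $m^*\gtrsim(n/M+\log n)^2/\eps^4$. If $N^+>c_0\min\{M,n\}$, this is already of order $m_2$. Otherwise Theorem~\ref{thm:lbN} also gives $m^*\gtrsim\min\{m_1,(n/N^+)^2/\eps^4\}$, and the larger of the two bounds is $\Omega(\min\{m_1,m_2\})$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:promise} and~\ref{thm:identity}]
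Theorem~\ref{thm:promise} follows from Theorems~\ref{thm:ubpromise},~\ref{thm:lblog} and~\ref{thm:lbM}.

For Theorem~\ref{thm:identity}, take $M=\infty$ in Theorem~\ref{thm:main}. We must check that $N^+$ can be replaced by $N\log n$. For $n_*n^{\gamma/6}\le N\le n$ the two have the same order, and for $N>n$ the term $\log n$ dominates in both formulas. For $N<n_*n^{\gamma/6}$, both versions of $m_2$ are $\Omega(n_*n^{-\gamma/3}/\log^2n)$. This exceeds $\sqrt n/\eps^2\le n_*n^{-2\gamma/3}$, so both minima equal $\sqrt n/\eps^2$.
\end{proof}

\end{document}
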